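# Global Convergence of the Regularized Limited Memory BFGS Method for Nonconvex Optimization and its Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tankaria, Sugimoto and Yamashita proved global convergence of their regularized L-BFGS method when the Hessian is uniformly positive definite on a compact level set. We prove it for every function that is bounded below and has a Hölder continuous gradient with exponent $\nu\ge 1/2$. No vector pair is skipped, and no bound on the approximate Hessians is assumed. We also give complexity bounds that do not depend on the dimension. The value $1/2$ is sharp: for every $\nu<1/2$ and every memory $m\ge2$, the method with its standard scaling can converge to a nonstationary point. A small change of the regularization parameter restores convergence for all $\nu>0$.

## 1 Introduction

We study the unconstrained problem
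$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is continuously differentiable and possibly nonconvex, and $n$ is large.

The L-BFGS method [2, 3] builds its search direction from the last $m$ pairs $(s_i,y_i)$ of steps and gradient differences. The regularized L-BFGS method of Tankaria, Sugimoto and Yamashita [1] uses the pairs $(s_i,y_i+\mu s_i)$, and adjusts $\mu$ by a ratio test in place of a line search. Their main theorem gives $\liminf\|\nabla f(x_k)\|=0$. It assumes that $f$ is $C^2$, that $\nabla^2f$ is uniformly positive definite on a compact level set, and that the scaling parameters are bounded away from zero. The constants in its proof are at least exponential in $n$.

Results for related methods on nonconvex problems control the approximate Hessians $B_k$ by an assumption or by discarding pairs. Kanzow and Steck [4] prove convergence of a method based on $B_k+\mu I$ for bounded $B_k$. Hamaguchi, Marumo and Takeda [5] reach $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations for $L$-smooth functions and bounded, uniformly positive definite $B_k$. For $\nu$-Hölder gradients and bounded $B_k$, Cartis, Gould and Toint [6] obtain $O(\varepsilon^{-(1+\nu)/\nu})$ for regularization methods. The trust-region analyses [7, 8] impose growth conditions on $\|B_k\|$. Mannel [9] needs only a continuous gradient, but his line search method omits badly conditioned pairs. None of these results covers the method of [1], whose matrices can be unbounded when $\nabla f$ is not Lipschitz continuous.

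In this paper we prove the following.

- The method converges for nonconvex $f$ whenever $\nu\ge1/2$ (Theorem 3.1). This includes the scaling rule used in the experiments of [1]. With bounded scaling it needs $O(\varepsilon^{-2/\nu})$ iterations. For $\nu=1$ the squared gradient norms are summable, with a bound linear in $m$ and independent of $n$.
- The range $\nu\ge1/2$ cannot be enlarged, and the exponent $2/\nu$ cannot be lowered (Theorems 5.1 and 5.2).
- A variant that still uses every pair needs $O(\varepsilon^{-(1+\nu)/\nu})$ iterations for every $\nu\in(0,1]$, without knowledge of $\nu$ (Theorem 4.1).

The main idea is that a pair with very small curvature forces a comparatively large decrease of $f$ at the next iteration. For $\nu\ge1/2$ this decrease pays for the short steps that the pair may cause later.

Section 2 states the method and Section 3 proves its convergence. Section 4 treats the variant, Section 5 gives the worst-case examples, and Section 6 concludes.

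We write $\|\cdot\|$ for the Euclidean and spectral norms, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The least $k$ with $\|g_k\|\le\varepsilon$ is $N_\varepsilon$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

**Definition 1.1 (Hölder continuity).** Let $\nu\in(0,1]$. The gradient is $\nu$-Hölder on a set $X$ with constant $L>0$ if $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu$ for all $x,x'\in X$.

## 2 The regularized L-BFGS method

For $\mu>0$ let
$$\hat y_i(\mu)=y_i+\Big(\max\Big\{0,\frac{-s_i^Ty_i}{\|s_i\|^2}\Big\}+\mu\Big)s_i,\qquad \sigma_i(\mu)=s_i^T\hat y_i(\mu)=\max\{0,s_i^Ty_i\}+\mu\|s_i\|^2. \tag{2.1}$$
This is the vector proposed for negative curvature in [1, Section 2]. Shifts of this type go back to Li and Fukushima [10]. It equals $y_i+\mu s_i$ when $s_i^Ty_i\ge0$, which is the only case analyzed in [1]. There the correction is suggested when $s_i^T(y_i+\mu s_i)\le0$. We apply it whenever $s_i^Ty_i<0$, and our convergence results refer to this convention.

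The BFGS update by a pair $(s,\hat y)$ with $\sigma=s^T\hat y>0$ is
$$H_+=\Pi H\Pi^T+\frac{ss^T}{\sigma},\qquad \Pi=I-\frac{s\hat y^T}{\sigma}. \tag{2.2}$$
It satisfies $H_+\hat y=s$, and for $B=H^{-1}$ it reads
$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{\hat y\hat y^T}{\sigma}. \tag{2.3}$$

Let $W_k=\{i:\max\{0,k-m\}\le i<k\}$. The matrix $H_k(\mu)=B_k(\mu)^{-1}$ is obtained from $(\beta_k+\mu)^{-1}I$ by updating with $(s_i,\hat y_i(\mu))$, $i\in W_k$, oldest first. Here $\beta_k\ge0$ is the reciprocal of the scaling parameter $\gamma_k$ of [1]. The standard scaling [1, Section 4.3] is, for a constant $\alpha>0$,
$$\beta_k^{\rm st}=\frac{\|y_{k-1}\|^2}{\max\{s_{k-1}^Ty_{k-1},\ \alpha\|s_{k-1}\|^2\}},\qquad k\ge1. \tag{2.4}$$
Put
$$d_k(\mu)=-H_k(\mu)g_k,\qquad p_k(\mu)=g_k^TH_k(\mu)g_k,\qquad r_k(\mu)=\frac{f(x_k)-f(x_k+d_k(\mu))}{p_k(\mu)/2}.$$
The denominator is the decrease of the quadratic model.

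**Algorithm 2.1 (Regularized L-BFGS [1]).**

- **Step 0.** Choose $x_0$, $m\ge1$, $0<\mu_{\min}\le\mu_0$, $0<\theta_1\le1<\theta_2$ and $0<\eta_1<\eta_2\le1$. Set $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Try $\mu=\mu_k,\theta_2\mu_k,\theta_2^2\mu_k,\dots$, and let $\mu_k^*$ be the first value with $r_k(\mu)\ge\eta_1$.
- **Step 3.** Set $\mu_{k+1}=\max\{\mu_{\min},\theta_1\mu_k^*\}$ if $r_k(\mu_k^*)\ge\eta_2$, and $\mu_{k+1}=\mu_k^*$ otherwise. Set $x_{k+1}=x_k+d_k(\mu_k^*)$, increase $k$ and return to Step 1.

We abbreviate $p_k=p_k(\mu_k^*)=-g_k^Ts_k$.

## 3 Global convergence

**Assumption 3.1.**

(i) $f$ is continuously differentiable and $\Delta=f(x_0)-\inf f<\infty$.

(ii) $\nabla f$ is $\nu$-Hölder with constant $L$ on $\Omega=\{x:f(x)\le f(x_0)\}$.

(iii) There is $\Gamma\ge\beta_0$ such that either **(a)** $\beta_k\le\Gamma$ for all $k$, or **(b)** $\beta_k\le\Gamma+\beta_k^{\rm st}$ for all $k\ge1$.

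The assumptions of [1] imply Assumption 3.1 with $\nu=1$ and (a), even without their positive definiteness condition.

We first bound the eigenvalues of $B_k(\mu)$ in terms of
$$S_k(\mu)=\sum_{i\in W_k}\frac{\|y_i\|^2}{\sigma_i(\mu)}.$$

**Lemma 3.1.** *We have $\|B_k(\mu)\|\le2(\beta_k+\mu+S_k(\mu))$. If $\mu\ge4S_k(\mu)$, then $B_k(\mu)\succeq(\mu/4)I$.*

**Proof.** Number the pairs $1,\dots,l$, oldest first, and omit $k$ and the argument $\mu$. Given $g\in\mathbb R^n$, put $q_l=g$, $a_i=s_i^Tq_i/\sigma_i$ and $q_{i-1}=q_i-a_i\hat y_i$, as in the two-loop recursion [2]. Then $s_i^Tq_{i-1}=0$, and (2.2) gives
$$P:=g^THg=\frac{\|q_0\|^2}{\beta+\mu}+\sum_ia_i^2\sigma_i.$$
The vector $\hat y_i$ is within distance $\|y_i\|$ of both $\mu s_i$ and $\sigma_is_i/\|s_i\|^2$. The first has squared norm at most $\mu\sigma_i$, the second has squared norm at least $\mu\sigma_i$, and both are orthogonal to $q_{i-1}$. Hence
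$$\Big|\,\|q_i\|-\big(\|q_{i-1}\|^2+\mu a_i^2\sigma_i\big)^{1/2}\Big|\le|a_i|\,\|y_i\|.$$
Let $X=(\|q_0\|^2+\mu\sum_ia_i^2\sigma_i)^{1/2}$. Since $t\mapsto(t^2+c)^{1/2}$ is 1-Lipschitz for $c\ge0$, induction and the Cauchy–Schwarz inequality give
$$\big|\,\|g\|-X\big|\le\sum_i|a_i|\,\|y_i\|\le\sqrt{SP}.$$
As $\mu P\le X^2\le(\beta+\mu)P$, we obtain
$$(\sqrt\mu-\sqrt S)\sqrt{g^THg}\le\|g\|\le(\sqrt{\beta+\mu}+\sqrt S)\sqrt{g^THg}.$$
Both claims follow. ∎

Next we give conditions under which a trial step is accepted.

**Lemma 3.2.** *Let Assumption 3.1 (i), (ii) hold, and let $g_k\neq0$ and $\mu\ge4S_k(\mu)$. If $\mu\|d_k(\mu)\|^{1-\nu}\ge8L$ or $\mu^{1+\nu}p_k(\mu)^{1-\nu}\ge64L^2$, then $r_k(\mu)\ge1$.*

**Proof.** Write $d=d_k(\mu)$ and $p=p_k(\mu)$. Lemma 3.1 gives $p=d^TB_k(\mu)d\ge\mu\|d\|^2/4$, so either condition implies $L\|d\|^{1+\nu}\le p/2$.

Accepted steps decrease $f$, so $x_k\in\Omega$. Let $t\in[0,1]$ be maximal such that the segment $[x_k,x_k+td]$ lies in $\Omega$. Then $t>0$ because $g_k^Td<0$, and
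$$f(x_k+td)\le f(x_k)-tp+tL\|d\|^{1+\nu}\le f(x_k)-tp/2<f(x_0).$$
Maximality forces $t=1$, and so $r_k(\mu)\ge1$. ∎

As $\mu\to\infty$ we have $S_k(\mu)\to0$ and, by Lemma 3.1, $\mu^{1+\nu}p_k(\mu)^{1-\nu}\to\infty$. Thus Step 2 terminates. The ratio test gives
$$\sum_kp_k\le2\Delta/\eta_1. \tag{3.1}$$

The following lemma relates the curvature of a pair to the decrease at the next iteration.

**Lemma 3.3.** *For $\mu>0$ we have $\sigma_i(\mu)\ge p_i^2/(2p_i+p_{i+1}(\mu))$.*

**Proof.** We may assume $\sigma:=\sigma_i(\mu)<p_i$. Then $s_i^Tg_{i+1}=s_i^Ty_i-p_i\le\sigma-p_i<0$. By (2.2),
$$\sigma\,p_{i+1}(\mu)\ge(s_i^Tg_{i+1})^2\ge(p_i-\sigma)^2\ge p_i^2-2\sigma p_i.\qquad∎$$

For $\nu<1$ we control $p_k$ and $\mu_k^*$ together by one potential. Set
$$\kappa=\frac{1-\nu}{1+\nu},\qquad\lambda=\max\{\theta_1,\tfrac12\},\qquad\vartheta=\begin{cases}\nu&\text{in case (a)},\\ 1-2\kappa&\text{in case (b)}.\end{cases}$$
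In the rest of this section, constants depend only on $L,\nu,\Gamma,\alpha$ and the scalar parameters in Step 0.

**Lemma 3.4.** *Let Assumption 3.1 hold with $1/2\le\nu<1$, and let $\theta_1<1$. There are constants $c\in(0,1]$ and $A>0$ with the following property. For $\varepsilon\in(0,1]$ put*
$$\delta=(c\varepsilon^2)^{1/\vartheta},\qquad E_k=\prod_{i=0}^k\lambda\Big(1+\frac{p_i}{\delta}\Big).$$
*Then, for all $k<N_\varepsilon$,*
$$E_k\ge1,\qquad p_k\ge\delta/E_k,\qquad\mu_k^*\le A\delta^{-\kappa}E_k,\qquad\mu_{k+1}\le\lambda A\delta^{-\kappa}E_k. \tag{3.2}$$

**Proof.** The constants $C,C_1,A_0$ below do not depend on $c$ or $A$. We shall choose $A\ge2\mu_0$, so the first and last inequalities hold for $k=-1$ with $E_{-1}=1$.

Assume (3.2) at the indices before $k$, and write $E=E_k$. Then $E\ge\lambda E_{k-1}\ge1/2$. Let $\mu$ be either $\mu_k^*$ or, if there is one, the last rejected value $\mu_k^*/\theta_2$. Define $t$ by $\mu=t\delta^{-\kappa}E$.

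*Bound for $S_k(\mu)$.* For $i\in W_k$ we have $\mu\ge\theta_1^m\theta_2^{-1}\mu_{i+1}^*$, and hence $\sigma_i(\mu)\ge\theta_1^m\theta_2^{-1}\sigma_i(\mu_{i+1}^*)$. Also $E\ge\lambda^mE_i(1+p_{i+1}/\delta)$. Lemma 3.3 and the induction hypothesis give
$$\frac1{\sigma_i(\mu)}\le C\Big(\frac2{p_i}+\frac{p_{i+1}}{p_i^2}\Big)\le\frac{CE_i^2}{\delta}\Big(2+\frac{p_{i+1}}\delta\Big)\le\frac{CE^2}\delta.$$
Since $\|y_i\|^2\le L^2(\sigma_i(\mu)/\mu)^\nu$, it follows that
$$S_k(\mu)\le C\mu^{-\nu}\delta^{\nu-1}E^{2-2\nu}\le C\mu^{-\nu}\delta^{\nu-1}E. \tag{3.3}$$
The last inequality uses $\nu\ge1/2$.

*Bound for $p_k(\mu)$.* We claim that, for a constant $C_1\ge1$,
$$p_k(\mu)\ge\frac\delta E\min\Big\{1,\frac1{C_1c(1+t)}\Big\}. \tag{3.4}$$
If $k\ge1$ and $p_k(\mu)\ge2p_{k-1}$, then $p_k(\mu)\ge2\delta/E_{k-1}\ge\delta/E$, which proves the claim.

If $k\ge1$ and $p_k(\mu)<2p_{k-1}$, then Lemma 3.3 gives $\sigma_{k-1}(\mu)\ge p_{k-1}/4\ge\delta/(8E)$. The denominator $D$ of (2.4) is at least $\sigma_{k-1}(\mu)/(1+\mu/\alpha)$. Using $\mu\ge\mu_{\min}$ and $(1+\kappa)(1-\nu)=2\kappa$, we get
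$$\beta_k^{\rm st}\le L^2\alpha^{-\nu}D^{\nu-1}\le C(\mu E/\delta)^{1-\nu}\le C(1+t)\delta^{-2\kappa}E.$$
Note that $\kappa\le1-\nu\le2\kappa$ and $\delta\le1$. In this case, and also for $k=0$, Lemma 3.1 and (3.3) therefore yield
$$\frac{\varepsilon^2}{p_k(\mu)}\le\|B_k(\mu)\|\le C_1(1+t)\delta^{\vartheta-1}E=C_1c(1+t)\frac{\varepsilon^2E}{\delta}.$$
This proves (3.4).

*Choice of the constants.* Provided $C_1c\le1$, inequalities (3.3) and (3.4) give
$$S_k(\mu)\le C\mu\,t^{-1-\nu}E^{-\nu},\qquad\mu^{1+\nu}p_k(\mu)^{1-\nu}\ge t^{1+\nu}(1+t)^{\nu-1}E^{2\nu}.$$
By Lemma 3.2 there is a constant $A_0$ such that $t\ge A_0$ implies $r_k(\mu)\ge1$. We take $A=2\max\{\theta_2A_0,\mu_0\}$ and $c=1/(C_1(1+A))$.

*Induction step.* If a value was rejected, then $\mu_k^*\le\theta_2A_0\delta^{-\kappa}E$. Otherwise $\mu_k^*=\mu_k\le\lambda A\delta^{-\kappa}E_{k-1}$. In both cases $\mu_k^*\le A\delta^{-\kappa}E$, and (3.4) gives $p_k\ge\delta/E$.

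If $E<1$, then $p_k>\delta$ and $E>2\lambda E_{k-1}\ge1$, a contradiction. Hence $E\ge1$.

Finally, if $\mu_k^*\ge A_0\delta^{-\kappa}E$, then $r_k(\mu_k^*)\ge\eta_2$ and $\mu_{k+1}=\max\{\mu_{\min},\theta_1\mu_k^*\}$. Otherwise $\mu_{k+1}\le\mu_k^*<A_0\delta^{-\kappa}E$. Either way $\mu_{k+1}\le\lambda A\delta^{-\kappa}E$. ∎

These lemmas give the main theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold with $\nu\ge1/2$, and let $\theta_1<1$ if $\nu<1$. Then Algorithm 2.1 stops at a stationary point or $\liminf_{k\to\infty}\|g_k\|=0$. More precisely:*

*(I) If $\nu=1$, then*
$$\sum_k\|g_k\|^2\le\frac{4\Delta}{\eta_1}\Big(\bar\beta+\mu_0+8\theta_2\sqrt m\,L+\frac{mL^2}{\mu_{\min}}\Big),$$
*where $\bar\beta=\Gamma$ in case (a) and $\bar\beta=\Gamma+L^2/\alpha$ in case (b). In particular, $N_\varepsilon=O(\varepsilon^{-2})$, and $g_k\to0$ on every infinite run.*

*(II) If $1/2\le\nu<1$, there is a constant $C$, independent of $n$, such that for all $\varepsilon\in(0,1]$,*
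$$N_\varepsilon\le C\Delta\,\varepsilon^{-2/\nu}\ \text{ in case (a)},\qquad N_\varepsilon\le C\Delta\,\varepsilon^{-2(1+\nu)/(3\nu-1)}\ \text{ in case (b)}.$$
*The number of function evaluations obeys the same bounds with $1+\Delta$ in place of $\Delta$.*

**Proof.** (I) Here $\beta_k\le\bar\beta$ and $S_k(\mu)\le mL^2/\mu$. By Lemma 3.2 every $\mu\ge8\sqrt mL$ is accepted, so $\mu_k^*\le\max\{\mu_0,8\theta_2\sqrt mL\}$ for all $k$. Now combine $\|g_k\|^2\le\|B_k(\mu_k^*)\|\,p_k$ with Lemma 3.1 and (3.1).

(II) For every integer $N$ with $1\le N\le N_\varepsilon$, Lemma 3.4 and (3.1) give
$$1\le E_{N-1}\le\lambda^N\exp\Big(\frac{2\Delta}{\eta_1\delta}\Big).$$
Thus $N_\varepsilon\le2\Delta/(\eta_1\delta\log(1/\lambda))$, which is the stated bound.

If $R$ values are rejected in the first $N$ iterations, then
$$\mu_0\theta_1^{N-1}\theta_2^R\le\mu_{N-1}^*\le A\delta^{-\kappa}E_{N-1}.$$
Taking logarithms gives $R\le C(1+\Delta)/\delta$.

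In both cases $N_\varepsilon$ is finite for every $\varepsilon>0$, which proves the first assertion. ∎

## 4 Implementation issues

When $\nu<1$, the fixed bound $\mu_{\min}$ can be negligible compared with the computable quantity
$$L_k=\max_{i\in W_k}\|y_i\|/\|s_i\|\qquad(L_0=0).$$
We therefore consider a relative lower bound on $\mu$.

**Algorithm 4.1.** Fix $\chi\in(0,1]$ and $\Gamma\ge0$. Run Algorithm 2.1, but before Step 2 replace $\mu_k$ by $\max\{\mu_k,\chi L_k\}$ and $\beta_k$ by $\min\{\beta_k,\Gamma+L_k/\chi\}$.

A trial step still costs $O(mn)$ operations. The next theorem attains the order of [6] without a uniform bound on the matrices.

**Theorem 4.1.** *Let Assumption 3.1 (i), (ii) hold with any $\nu\in(0,1]$. Then Algorithm 4.1 stops at a stationary point or $g_k\to0$. For every $\varepsilon>0$,*
$$N_\varepsilon\le\frac{2V\Delta}{\eta_1\varepsilon^2},\qquad V=\max\Big\{4(\Gamma+\mu_0),\ \Big(\frac{40\theta_2mL}{\chi}\Big)^{1/\nu}\varepsilon^{1-1/\nu}\Big\}.$$

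**Proof.** Put $\bar L=L(V/\varepsilon)^{1-\nu}$ and $U=\max\{\mu_0,8\theta_2\sqrt m\bar L\}$. We show by induction that $\mu_k^*\le U$ and $\|B_k(\mu_k^*)\|\le V$ for $k<N_\varepsilon$.

The induction hypothesis gives $\|s_i\|\ge\varepsilon/V$ for $i<k$. Hence $L_k\le\bar L$, and the first trial value is at most $U$. Every trial value $\mu\le U$ satisfies $S_k(\mu)\le mL_k^2/\mu\le m\bar L/\chi$. By Lemma 3.1,
$$\|B_k(\mu)\|\le2(\Gamma+\mu_0)+20\theta_2m\bar L/\chi\le V.$$
If moreover $\mu\ge8\sqrt m\bar L$, then $\mu\ge4S_k(\mu)$ and $\mu\|d_k(\mu)\|^{1-\nu}\ge8\bar L(\varepsilon/V)^{1-\nu}=8L$. Such a value is accepted by Lemma 3.2, so no trial value exceeds $U$. This completes the induction. Now $p_k\ge\varepsilon^2/V$ for $k<N_\varepsilon$, and (3.1) bounds $N_\varepsilon$.

Consider an infinite run. We have shown that $\liminf\|g_k\|=0$. Since $\mu_k^*\ge\max\{\mu_{\min},\chi L_k\}$, each matrix $\Pi$ in (2.2) has norm at most $2+1/\chi$. Hence $\|H_k(\mu_k^*)\|=O(1/\mu_k^*)$, while $\|B_k(\mu_k^*)\|=O(\mu_k^*)$ by Lemma 3.1. So $p_k\ge c\|g_k\|\|s_k\|$ for some $c>0$.

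We finish with a standard argument (see [4, Theorem 3.5]). If $\|g_k\|\ge2\varepsilon$ and $j>k$ is the first index with $\|g_j\|\le\varepsilon$, then
$$(\varepsilon/L)^{1/\nu}\le\|x_j-x_k\|\le\frac1{c\varepsilon}\sum_{i\ge k}p_i.$$
By (3.1) this is possible for only finitely many $k$. ∎

## 5 Worst-case examples

We return to Algorithm 2.1 and take $\mu_0=\mu_{\min}=1$. Any other common value is obtained by rescaling $f$, $\alpha$ and $\beta_k$. The parameters $\theta_i$ and $\eta_i$ are arbitrary.

As in [11], we first construct the iterates and then interpolate. We choose bounded nonzero vectors $g_k$ and put $x_{k+1}=x_k-H_k(1)g_k$ and $f_k=\sum_{i\ge k}p_i$. Suppose that $f_0<\infty$ and that, for some $C$ and all $k,l$,
$$\|g_l-g_k\|\le C\|x_l-x_k\|^\nu,\qquad|f_l-f_k-g_k^T(x_l-x_k)|\le C\|x_l-x_k\|^{1+\nu}. \tag{5.1}$$
The data then extend continuously to the closure of $\{x_k\}$. By Whitney's extension theorem [12, Chapter VI, Theorem 4], bounded data satisfying (5.1) on a closed set are the values and gradients of a bounded function with $\nu$-Hölder gradient on $\mathbb R^n$. For this function $r_k(1)=2$ for all $k$. Thus the algorithm keeps $\mu=1$ and generates exactly the points $x_k$.

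In checking (5.1) we may ignore finitely many points, provided each has positive distance from the set of all the others. In both examples $s_k^Ty_k\ge0$ for all $k$, so the negative curvature correction in (2.1) is never used.

### 5.1 Failure below the exponent 1/2

**Theorem 5.1.** *Let $0<\nu<1/2$, $m\ge2$, $\alpha>0$ and $\beta_0\ge0$, and let $\beta_k=\beta_k^{\rm st}$ for $k\ge1$. There is a coercive function on $\mathbb R^{2m+2}$ with $\nu$-Hölder gradient for which the iterates of Algorithm 2.1 converge to a point $x_*$ with $\|\nabla f(x_*)\|=1$.*

**Proof.** The steps alternate between long and short ones, in the order $w_0,u_1,w_1,u_2,w_2,\dots$. Let $G_j=g_{2j-1}$ and $G_j'=g_{2j}$ be the gradients at the start of $u_j$ and $w_j$. The pairs used in the updates will be $(u_j,v_j)$ and $(w_j,t_j)$, where
$$v_j=G_j'-G_j+u_j,\qquad t_j=G_{j+1}-G_j'+w_j.$$
Fix $K\ge\max\{8,4/(1-2\nu)\}$ and a small $\rho_1>0$. Put $\rho_j=4^{1-j}\rho_1$, $\varphi_j=\rho_j^K$ and $\bar v_j=v_j/\|v_j\|$. Implied constants depend only on $m,K,\alpha,\beta_0$, and $o(1)$ tends to zero with $\rho_1$, uniformly in $j$. We maintain the following properties for $j\ge1$.

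- **(P1)** $\rho_j^2/2\le\|w_j\|\le2\rho_j^2$ and $\|t_{j-1}\|\le(\beta_0+3)\|w_{j-1}\|$.
- **(P2)** $u_j^Tv_j=\|u_j\|^2$, $u_j^Tt_{j-1}=0$ and $\varphi_j/2\le\|u_j\|/\|v_j\|\le2\varphi_j$.
- **(P3)** $\|G_j'-\bar v_j\|\le\rho_j^{5/2}$, and $\|\bar v_j-\bar v_{j-1}\|\le\rho_j^3$ if $j\ge2$.
- **(P4)** Some $\xi_j$ satisfies $w_j^T(v_j+\xi_jt_{j-1})=0$, $|\xi_j|\|w_{j-1}\|\le\|u_j\|$ and $|\xi_jv_j^Tw_{j-1}|\le2\|u_j\|^2$.

We omit the index $j$, and write the subscripts $+$ and $-$ for $j+1$ and $j-1$.

*Step 1: a formula for the long step.* Suppose $G_+\neq0$ has been chosen with $w^TG_+=0$. Then $w^T(G_+-G')>0$, so the pair is indeed $(w,t)$, and $\tau:=w^Tt\ge\|w\|^2$. The secant equation gives $t^Tu_+=-w^TG_+=0$. Put
$$\Pi=I-wt^T/\tau,\qquad p=-G_+^Tu_+,\qquad\sigma=\|u_+\|^2.$$
Given a vector $\bar z$ orthogonal to $w$ and $u_+$, and numbers $A,R>0$, define
$$q=A\bar z+\frac{R\,t}{\sqrt\tau},\qquad v_+=\frac{\sigma}{p+\sigma}(q-G_++u_+),\qquad G_+'=G_++v_+-u_+. \tag{5.2}$$
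Since $u_+^Tq=0$, we have $u_+^Tv_+=\sigma$ and $u_+^T(G_+'-G_+)=0$. So the next pair is $(u_+,v_+)$, and the next initial matrix is $hI$ with
$$1/h=1+(\|v_+\|^2/\sigma-1)/\alpha. \tag{5.3}$$

As $m\ge2$, the pair $(w,t)$ is still in the memory. Let $\hat H$ be built from $hI$ and the pairs in the memory that precede $(w,t)$. The update of $\hat H$ by $(w,t)$ maps $q$ to
$$\zeta=A\Pi\hat H\bar z+Rw/\sqrt\tau.$$
Also $(I-v_+u_+^T/\sigma)G_+'=q$ and $u_+^TG_+'=-p$. Hence (2.2) gives
$$w_+=-\zeta+\Big(\frac p\sigma+\frac{(q-G_++u_+)^T\zeta}{p+\sigma}\Big)u_+, \tag{5.4}$$
where
$$q^T\zeta=A^2\bar z^T\hat H\bar z+R^2,\qquad G_+^T\zeta=AG_+^T\hat H\bar z. \tag{5.5}$$
Moreover $w_+^Tv_+=p$ and $w_+^Tt=-R\sqrt\tau$. With $\xi_+=p/(R\sqrt\tau)$ we obtain
$$w_+^T(v_++\xi_+t)=0,\qquad \xi_+v_+^Tw=\frac{p\sigma}{p+\sigma}\Big(1+\frac{u_+^Tw}{R\sqrt\tau}\Big).$$
Thus (P4) holds at $j+1$ whenever
$$R\ge\max\{\|u_+\|,\ p/\|u_+\|\}. \tag{5.6}$$

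*Step 2: the first cycle.* Take orthonormal vectors $e_0,e_1,e_2$ and $g_0=-(1+\beta_0)e_0$, so that $w_0=e_0$. Let $G_1=ae_1$ with small $a>0$. Then $t_0=(2+\beta_0)e_0+ae_1$ and $u_1=-a\Pi e_1/(1+\beta_1)$, with $\beta_1=O(1)$. Choose $a$ so that $\|u_1\|=\varphi_1$. Then $a\asymp\varphi_1$ and $p\asymp\sigma=\varphi_1^2$.

Apply Step 1 with
$$\bar z=e_2,\qquad A=(p+\sigma)/\sigma,\qquad R^2=(p+\sigma)\rho_1^2/\varphi_1.$$
Here $R=O(\rho_1^5)$ and $\varphi_1=o(R)$, so (5.6) holds. Both $v_1$ and $G_1'$ equal $e_2+O(R)$, and $\hat H=hI$ with $h=O(\varphi_1^2)$. Hence $\|\zeta\|=O(R)$ and $(q-G_1+u_1)^T\zeta=(1+o(1))R^2$. By (5.4), $\|w_1\|=(1+o(1))\rho_1^2$. So (P1)–(P4) hold at $j=1$.

Now assume (P1)–(P4) up to the index $j$.

*Step 3: a direction in which the inverse matrices are small.* Let $z=(v+\xi t_-)/\|v\|$. Then $w^Tz=0$ and $z=\bar v+O(\varphi)$. Let $\hat H$ be built from $hI$, $0<h\le1$, and the last $i\ge0$ pairs that precede $(w,t)$. We claim that
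$$z^T\hat Hz=O(\varphi^2)\ \text{ if } i\ge1\text{ or }h=O(\varphi^2),\qquad\|\hat Hz\|=O(\varphi)\ \text{ if }h=O(\varphi^2). \tag{5.7}$$
This is clear for $i=0$. For $i\ge1$, (P2) gives
$$\hat Hv=u,\qquad\hat Ht_-=t'-\frac{v^Tt'}{\|u\|^2}u,$$
where $t'=w_-$ if $i\ge2$ and $t'=ht_-$ if $i=1$. By (P1) and (P4), $|\xi|\|t_-\|$ and $|\xi|\|t'\|$ are $O(\|u\|)$. Therefore
$$z^T\hat Hz=(\|u\|^2+\xi^2t_-^Tt')/\|v\|^2=O(\varphi^2).$$
The number $|\xi v^Tt'|/\|u\|$ is at most $2\|u\|$ if $i\ge2$, and is $O(h\|v\|)$ if $i=1$. Hence $\|\hat Hz\|=O(\varphi+h)$, which proves (5.7).

*Step 4: the short step.* For $b\in[1,2]$, let $B$ be built by (2.3) from $bI$ and the last $\min\{m-1,2j\}$ pairs that precede $(w,t)$. Put
$$\tilde B=B-\frac{Bww^TB}{w^TBw},\qquad\Lambda=\bar v^T\tilde B\bar v=\min_{c\in\mathbb R}(\bar v-cw)^TB(\bar v-cw).$$
Since $z^Tw=0$, the Cauchy–Schwarz inequality gives $(z^T\bar v)^2\le(z^TB^{-1}z)\Lambda$. So $1/\Lambda=O(\varphi^2)$ by (5.7).

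In the other direction, (2.3) bounds $\tilde B$ above by $bI$ plus the added rank-one terms. Long pairs contribute $O(1)$ by (P1). A short pair contributes at most $4\varphi^{-2}\bar v_i\bar v_i^T$, where $\bar v_i=\bar v+O(\rho^3)$ by (P3). Hence $\Lambda\asymp\varphi^{-2}$, and $x^T\tilde Bx=O(\rho^6\varphi^{-2})$ for unit vectors $x\perp\bar v$. The Cauchy–Schwarz inequality for $\tilde B$ now gives
$$\tilde B\bar v/\Lambda=\bar v+O(\rho^3).$$

Choose a unit vector $e$ orthogonal to $w$ and to both vectors of each of the last $\min\{m,2j\}$ pairs that precede $(w,t)$. This is possible in dimension $2m+2$. Then $\tilde Be=be$, and $e$ is orthogonal to $\bar v$ and $z$. Define
$$u^\circ=-(\bar v+\rho_+^{-4}e)/\Lambda,\qquad G_+=-\tilde Bu^\circ=\bar v+O(\rho^3).$$
We have $w^TG_+=0$ and $G_+-G'=O(\rho^{5/2})$. The resulting value of (2.4) is $O(\rho)$ and depends continuously on $b$. By the intermediate value theorem we can choose $b\in[1,2]$ so that this value is $b-1$.

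The matrix used by the algorithm is then $\tilde B+tt^T/\tau$. It maps $\Pi u^\circ$ to $-G_+$, so $u_+=\Pi u^\circ$. From $t=w+O(\rho^{5/2})$ we get $\|t\|\le2\|w\|$, $\|\Pi\|\le3$ and $\Pi e=e+O(\rho^{1/2})$. Consequently
$$\|u_+\|=\frac{1+o(1)}{\Lambda\rho_+^4}\asymp\rho^{2K-4},\qquad p=(u^\circ)^T\tilde Bu^\circ=\frac{1+o(1)}\Lambda,\qquad\sigma=o(p). \tag{5.8}$$

*Step 5: the long step.* The vector $\bar z=z-\rho_+^4(\bar v^Tz)e$ is orthogonal to $w$ and $u^\circ$, and hence to $u_+$. Apply Step 1 with $A=\rho_+^4/\varphi_+$ and $R=\rho_+^3$. Condition (5.6) follows from (5.8).

Since $K\ge8$, we have $q-G_++u_+=A(\bar v+O(\rho^4))$. So (5.2) and (5.8) give
$$\bar v_+=\bar v+O(\rho^4),\qquad\|v_+\|=(1+o(1))\frac{\|u_+\|}{\varphi_+}\asymp\rho^{K-4},\qquad G_+'=\bar v_++O(\rho^3). \tag{5.9}$$
This proves (P2) and (P3) at $j+1$.

By (5.3), $h=O(\varphi^2)$. As $\hat He=he$, the bounds (5.7) hold with $\bar z$ in place of $z$. Thus $\|\zeta\|=O(\rho^3)$. Using (5.5) and $G_+-\bar z=O(\rho^3)$, we find
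$$q^T\zeta=\rho_+^6+O(\rho^8),\qquad G_+^T\zeta=O(\rho^7),\qquad u_+^T\zeta=O(\rho^7).$$
Now (5.4) and (5.8) give $\|w_+\|=(1+o(1))\rho_+^2$. This proves (P1) and completes the induction.

*Step 6: interpolation.* The step lengths are summable, so $x_k\to x_*$. By (P3), $\bar v_j$ converges to a unit vector $g_*$. For $j\ge2$, both $G_j$ and $G_j'$ equal $g_*+O(\rho_j^3)$. In particular, $\sum p_k<\infty$.

Let $k\in\{2j-1,2j\}$ and $l>2j$. By (P1) and $\|u_i\|=o(\rho_i^2)$,
$$\|x_l-x_k\|\ge\big(\tfrac12-\tfrac2{15}-o(1)\big)\rho_j^2\ge\rho_j^2/4.$$
Together with $\|w_0\|=1$, this shows that $x_0,x_1,x_2$ may be ignored. For $j\ge2$ we have $g_l-g_k=O(\rho_j^3)$ and
$$f_l-f_k-g_k^T(x_l-x_k)=\sum_{i=k}^{l-1}(g_i-g_k)^Ts_i=O(\rho_j^5).$$
The same estimate holds with $g_l$ in place of $g_k$. So (5.1) holds for these indices in both orders.

It remains to treat the two ends of $u_j$. Both Taylor remainders vanish, because $u_j^T(G_j'-G_j)=0$. By (5.8), (5.9) and $K-4\ge\nu(2K-4)$,
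$$\|G_j'-G_j\|\le\|v_j\|=O(\rho_j^{K-4})=O(\|u_j\|^\nu).$$
Thus (5.1) holds, and the interpolating function has gradient $g_*$ at $x_*$. Adding $\max\{0,\|x\|-R_0\}^{1+\nu}$ with $R_0>\sup_k\|x_k\|$ makes it coercive, keeps the gradient $\nu$-Hölder and does not change the iterates. ∎

### 5.2 Sharpness of the exponent $2/\nu$

**Theorem 5.2.** *Let $\nu\in(0,1]$, $m\ge1$ and $q\in(1/2,1]$, and let $\beta_k\in[0,\Gamma]$ be any prescribed sequence. There are a bounded function on $\mathbb R^2$ with $\nu$-Hölder gradient and a number $c>0$ such that Algorithm 2.1 gives $\|g_k\|\ge c(k+1)^{-q\nu}$ for all $k$. Hence no bound $N_\varepsilon=O(\varepsilon^{-\gamma})$ with $\gamma<2/\nu$ holds in case (a).*

**Proof.** For $s=(s^{(1)},s^{(2)})$ let $s^\perp=(-s^{(2)},s^{(1)})$. We omit the argument $\mu=1$. In the plane, (2.3) gives
$$B_{k+1}=\hat y_k\hat y_k^T/\sigma_k+c_k\,s_k^\perp(s_k^\perp)^T,$$
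where $c_k>0$ does not depend on $g_{k+1}$.

Put $a_i=\hat y_i^Ts_{i+1}/\sigma_i$. Each intermediate matrix in the construction of $B_{k+1}$ has the same form, with some coefficient $c'$ and determinant $c'\sigma_i$. The next update multiplies the determinant by $\sigma_{i+1}/(s_{i+1}^TBs_{i+1})\le\sigma_{i+1}/(a_i^2\sigma_i)$. It therefore multiplies $c'$ by at most $a_i^{-2}$. With $j=\min W_{k+1}$,
$$c_k\le(1+\Gamma)\|s_j\|^{-2}\prod_{i=j}^{k-1}a_i^{-2}. \tag{5.10}$$

We omit the index $k$, except in $c_k$, and write $+$ for $k+1$. Given $a\in(-1,0)$ and $\omega\in\mathbb R$, set
$$\hat y=\frac{s-g-\omega s^\perp}{1+a},\qquad g_+=g+\hat y-s=-a\hat y-\omega s^\perp.$$
Then $\sigma=(p+\|s\|^2)/(1+a)\ge\|s\|^2$, so $\hat y$ agrees with (2.1). Solving $B_+s_+=-g_+$ gives
$$s_+=as+\frac{\omega}{c_k\sigma}\hat y^\perp,\qquad p_+=a^2\sigma+\frac{\omega^2}{c_k},\qquad a_k=a. \tag{5.11}$$

*The first step.* Let $\rho>0$ be small. All $o(\cdot)$ estimates refer to $\rho\to0$ and are uniform in $k$. Take $s_0=(\rho,0)$ and $g_0=-(1+\beta_0)s_0$, so that $c_0=(1+\beta_1)/\rho^2$. Choose
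$$1+a=(2+\beta_0)\rho^2,\qquad\omega^2=2(2+\beta_0)(1+\beta_1)/\rho.$$
Then $\sigma_0=1$, $\|s_1\|=2+o(1)$, $p_1=1+o(1)$ and $\|g_1\|\asymp\rho^{-3/2}$. The angle between $s_1$ and $s_1-g_1$ is $\pi/2+o(1)$. We can therefore rotate the coordinates so that $s_1^{(1)}-g_1^{(1)}=1$ and $s_1^{(1)}=2+o(1)$. The number $Z=g_1^{(2)}$ then satisfies $|Z|\asymp\rho^{-3/2}$.

*The induction.* For $k\ge1$ put $\ell_k=(1+\rho(k-1))^{-q}$ and $z_k=(-1)^{k-1}Z\ell_k^\nu$. We maintain
$$g_k^{(2)}=z_k,\quad s_k^{(1)}-g_k^{(1)}=\ell_k,\quad\ell_k\le s_k^{(1)}\le3\ell_k,\quad p_k\le20\ell_k^2,\quad|a_{k-1}|\ge\tfrac14. \tag{5.12}$$
This holds at $k=1$. Assume it up to $k$. From $p=-g^Ts$ we get $|s^{(2)}|\le26\ell^2/|z|=o(\ell)$. From (5.10) we get $c_k=O(\rho^{-2}\ell^{-2})$, and hence $c_k\ell^4/z^2=O(\rho)$.

Let $|\omega|\le\bar\omega:=10c_k(p+\|s\|^2)\ell/|z|$. Then $\omega s^{(1)}=o(|z|)$, $\omega s^{(2)}=o(\ell)$ and $\omega^2/c_k=o(\ell^2)$. The requirement $g_+^{(2)}=z_+$ determines
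$$a=\frac{z_++\omega s^{(1)}}{z-z_+-s^{(2)}}=-\frac12+o(1).$$
It follows that
$$\sigma=(2+o(1))(p+\|s\|^2),\qquad g_+^{(1)}=(1+o(1))\ell,\qquad\hat y^{(2)}=-(2+o(1))z.$$
By (5.11), at the endpoints $\omega=\pm\bar\omega$ the number $s_+^{(1)}-as^{(1)}$ has opposite signs and modulus $(10+o(1))\ell$. As $|as^{(1)}|\le2\ell$, some intermediate $\omega$ gives $s_+^{(1)}-g_+^{(1)}=\ell_+$. For this choice, $s_+^{(1)}=(2+o(1))\ell_+$ and
$$p_+=\big(\tfrac12+o(1)\big)(p+\|s\|^2)\le20\ell_+^2.$$
This proves (5.12) at $k+1$.

*Interpolation.* Since $q>1/2$, we have $\sum p_k<\infty$. For $1\le k<l$,
$$D:=\|x_l-x_k\|\ge\sum_{i=k}^{l-1}\ell_i\ge\ell_k.$$
Fix $\rho$. Both $\|g_k\|$ and $\|g_l\|$ are at most $(|Z|+2)\ell_k^\nu\le(|Z|+2)D^\nu$, and $|f_l-f_k|\le20\ell_kD\le20D^{1+\nu}$. The point $x_0$ may be ignored, so (5.1) holds. Finally, $g_0\ne0$ and $\|g_k\|\ge|Z|\ell_k^\nu$ for $k\ge1$, which gives the claim. ∎

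## 6 Conclusion

The convergence theorem of [1] holds without convexity, second derivatives or compact level sets, and it extends to the standard scaling. A Hölder exponent of at least $1/2$ is enough. For the standard scaling and $m\ge2$, no smaller exponent suffices. With bounded scaling and $\nu\ge1/2$, the exact complexity exponent is $2/\nu$. A relative lower bound on the regularization parameter gives the exponent $(1+\nu)/\nu$ for all $\nu\in(0,1]$.

We have not determined the critical Hölder exponent for bounded scaling or for $m=1$, nor whether the complexity exponent in case (b) is sharp for $\nu<1$.
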